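# Information Radius and the Regular Simplex

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider $n$ normal populations with a common covariance matrix, in any number of dimensions, whose means lie in a Mahalanobis ball of given radius. It is shown that for every finite order $\alpha>0$, and every choice of weights, Sibson's information radius $K_\alpha$ is at most that of the equally weighted regular simplex, and that nothing else attains this bound. The limit $\alpha\to\infty$ is the weak simplex conjecture, recently proved by Mulgund [6]. The finite orders show that the simplex is also the best set of $n$ signals of bounded energy for capacity and for the random-coding and sphere-packing exponents at all rates. If only the mean square distance from the centroid is bounded, the simplex remains optimal for $\alpha\le\frac12$ with arbitrary weights, and for $\alpha\le1$ with equal weights; for each finite $\alpha>1$ it is not optimal when $n$ is large. The proofs rest on a concavity property of $K_\alpha$ as a function of Mahalanobis' $D^2$, a symmetrisation which moves weights and means together, and a Gaussian correlation inequality.

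## 1. Normal Populations

Let $\mu_1,\dots,\mu_n$ be probability measures with densities $\varphi_1,\dots,\varphi_n$, and let $w_1,\dots,w_n\ge0$ have sum 1. Sibson [12] defined the information radius of order $\alpha$ by minimising over $\nu$ a weighted exponential mean of the Rényi information gains $I_\alpha(\mu_i|\nu)$. With natural logarithms, which are used throughout, his Corollary 2.3 reads

$$K_\alpha=\frac{\alpha}{\alpha-1}\log\int\Big(\sum w_i\varphi_i^\alpha\Big)^{1/\alpha}\qquad(\alpha\ne1,\infty),\tag{1.1}$$

$$K_1=\sum_i w_i\,I_1\Big(\mu_i\Big|\sum_j w_j\mu_j\Big),\qquad K_\infty=\log\int\max_{w_i>0}\varphi_i .$$

The last two expressions are the limits of the first.

We take $\mu_i=\mathcal N(\beta_i,\Sigma)$ on $\mathbb R^m$, with a common nonsingular $\Sigma$, and write $K_\alpha(\beta,w)$ for the radius. Put

$$D^2(\beta,\beta')=(\beta-\beta')^{\mathsf T}\Sigma^{-1}(\beta-\beta'),\qquad D^2_{ij}=D^2(\beta_i,\beta_j).$$

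For two populations, a large class of divergences are increasing functions of $D^2$ (Ali and Silvey [2]), and it is evident how to place the means so as to make the divergence large. Information radius applies to any number of populations. For $n>2$ the corresponding question contains the classical simplex problem of signal design.

**Definition 1.1.** The means form a *regular simplex of radius* $r$ if $D^2_{ij}=2nr^2/(n-1)$ for all $i\ne j$. The value of $K_\alpha$ for such means and equal weights is denoted by $S_\alpha(n,r)$. The *spread* of $(\beta,w)$ is

$$\sigma^2=\sum_i w_i\,D^2\Big(\beta_i,\sum_j w_j\beta_j\Big)=\tfrac12\sum_{i,j}w_iw_jD^2_{ij}.$$

The equally weighted regular simplex of radius $r$ has spread $r^2$. In the two theorems which follow, $n\ge2$, $r>0$, and the dimension $m$ is arbitrary.

**Theorem 1.2.** *Suppose that $D^2(\beta_i,\beta_0)\le r^2$ for some $\beta_0$ and all $i$. Then, for all weights and all $\alpha\in(0,\infty]$,*

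$$K_\alpha(\beta,w)\le S_\alpha(n,r).\tag{1.2}$$

*If $\alpha<\infty$, equality holds if and only if the weights are equal and the means form a regular simplex of radius $r$.*

**Theorem 1.3.** *Suppose only that $\sigma^2\le r^2$. Then (1.2) holds, with the same condition for equality,*

(a) *for all weights, if $0<\alpha\le\frac12$;*

(b) *for equal weights, if $0<\alpha\le1$.*

*On the other hand,*

(c) *if $1<\alpha<\infty$ and $n$ is sufficiently large in terms of $\alpha$ and $r$, there are equally weighted means in $\mathbb R^n$ with $\sigma^2\le r^2$ for which (1.2) is false.*

Results are already known at three orders.

* At $\alpha=\infty$, with positive weights, $e^{K_\infty}/n$ is the probability of correctly identifying one of $n$ equally likely signals. Theorem 1.2 is then the weak simplex conjecture, proved by Mulgund [6]; see [14] for its equality cases and [7] for a sharper comparison of Gaussian maxima. The version with bounded average energy, the strong simplex conjecture, was disproved by Steiner [13].
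* At $\alpha=\frac12$ the integral in (1.1) is an explicit sum over pairs, and optimality of the simplex is Massey's theorem on the cut-off rate [5].
* At $\alpha=1$ with equal weights, (1.2) follows by symmetry from the concavity theorem of Payaró and Palomar [9].

The contribution here is the treatment of all orders, and of weights and means simultaneously.

Theorem 1.3(b) and (c) are proved in § 2. Theorem 1.3(a), which includes Theorem 1.2 for $\alpha\le\frac12$, is proved in § 3, and the remaining orders are treated in § 4. After a linear change of variable we may and do assume that $\Sigma$ is the identity.

## 2. Dependence on $D^2$

Let $\alpha<\infty$, and put

$$p=1/\alpha,\qquad x_i=\sqrt\alpha\,\beta_i,\qquad d_{ij}=|x_i-x_j|^2=\alpha D^2_{ij}.$$

Assume for the present that all weights are positive. For $y\in\mathbb R^m$ define

$$u_i=w_ie^{-|y-x_i|^2/2},\qquad f=\sum u_i,\qquad q_i=u_i/f .$$

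Let $\mathscr F$ be the set of functions of $u_1,\dots,u_n$ of the form $f^p$ times a polynomial in $q_1,\dots,q_n$. Its members are homogeneous of degree $p$, and it is preserved by the commuting operators $\vartheta_i=u_i\,\partial/\partial u_i$. For $\Phi\in\mathscr F$ put

$$J[\Phi]=(p/2\pi)^{m/2}\int\Phi(u)\,dy,\qquad J=J[f^p].$$

A change of scale in (1.1) gives

$$K_\alpha=\frac{\log J}{1-p}\qquad(p\ne1).\tag{2.1}$$

Rigid motions and the addition of unused coordinates leave $J[\Phi]$ unchanged, so it depends only on $w$ and $d=(d_{ij})$. The possible matrices $d$, with $m$ unrestricted, form a closed convex cone. A *path* will mean a smooth curve $(w(t),d(t))$ with $d(t)$ in this cone and all weights positive. Along a path we write

$$b_i=\dot w_i/w_i,\qquad A_{ij}=-\dot d_{ij}/2p .$$

Note that $A_{ii}=0$.

**Lemma 2.1.** *Along any path,*

$$\frac d{dt}J[\Phi]=J[(\mathcal B+\mathcal A)\Phi],\qquad\text{where}\quad\mathcal B=\sum b_i\vartheta_i,\quad\mathcal A=\tfrac12\sum_{i,j}A_{ij}\vartheta_i\vartheta_j .$$

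*Proof.* Take the origin at $x_n$, so that the Gram matrix $G=(x_i\cdot x_j)$ is a linear function of $d$. By homogeneity,

$$J[\Phi]=\mathrm E\,\Phi\big(w_1e^{X_1-G_{11}/2},\dots,w_ne^{X_n-G_{nn}/2}\big),\qquad X\sim\mathcal N(0,G/p).$$

In particular $J[\Phi]$ is continuous in $(w,d)$. Variation of the weights contributes $\mathcal B\Phi$. By the usual formula for differentiating a normal expectation with respect to its covariance, variation of $G$ contributes

$$\frac1{2p}\sum_{i,j}\dot G_{ij}u_iu_j\Phi_{ij}+\Big(\frac1{2p}-\frac12\Big)\sum_i\dot G_{ii}u_i\Phi_i ,$$

where subscripts on $\Phi$ denote partial derivatives. The integrands grow at most exponentially in $X$, and singular covariances are covered by adding $\varepsilon I$ and letting $\varepsilon\to0$ in the integrated formula. Euler's relation $\sum_ju_j\Phi_{ij}=(p-1)\Phi_i$ turns the last display into

$$\frac1{2p}\sum_{i,j}\big(\dot G_{ij}-\tfrac12\dot G_{ii}-\tfrac12\dot G_{jj}\big)u_iu_j\Phi_{ij}=\mathcal A\Phi .\qquad\lrcorner$$

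**Definition 2.2.** A path is *straight* if each $w_i$ and each product $w_iw_jd_{ij}$ is an affine function of $t$.

Let $\mathsf M$ denote the mean with respect to the probability density in $y$ proportional to $f^p$. For each $y$ we decompose $A$ as in a two-way analysis of variance with weights $q_i$:

$$\bar a=\sum_{i,j}q_iq_jA_{ij},\qquad a_i=\sum_jq_jA_{ij}-\bar a,\qquad c_{ij}=A_{ij}-a_i-a_j-\bar a .$$

Put $C=\sum q_iq_jc_{ij}^2$. If $C=0$, then $A_{ii}=0$ gives $a_i=-\bar a/2$ for every $i$, and hence $A=0$. Thus

$$C>0\ \text{ for all }y,\ \text{ unless }\dot d=0.\tag{2.2}$$

**Lemma 2.3.** *Let $p\ne1$ and $g=\sum q_ib_i$. Along a straight path,*

$$\frac{\ddot J}{p(p-1)J}=\mathsf M\Big[g^2+(p-2)g\bar a+\frac{p(p-1)}4\bar a^2+(p-1)\sum_iq_ia_i^2+\frac C2+\frac1{2p}\sum_{i,j}q_iq_jb_ib_jd_{ij}\Big].\tag{2.3}$$

*Proof.* Two applications of Lemma 2.1 give

$$\ddot J=J\big[(\mathcal B^2+\dot{\mathcal B}+2\mathcal B\mathcal A+\dot{\mathcal A}+\mathcal A^2)f^p\big].$$

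Straightness gives

$$\dot b_i=-b_i^2,\qquad\dot A_{ij}=-2(b_i+b_j)A_{ij}+b_ib_jd_{ij}/p .$$

Also $\mathcal Af^p=\frac12p(p-1)f^{p-2}\sum A_{ij}u_iu_j$. Applying the operators to $f^p$ and dividing by $p(p-1)f^p$, we obtain the following contributions:

$$\begin{aligned}
\mathcal B^2+\dot{\mathcal B}:&\quad g^2,\\
2\mathcal B\mathcal A:&\quad(p-2)g\bar a+\sum q_iq_j(b_i+b_j)A_{ij},\\
\dot{\mathcal A}:&\quad-\sum q_iq_j(b_i+b_j)A_{ij}+\frac1{2p}\sum q_iq_jb_ib_jd_{ij},\\
\mathcal A^2:&\quad\tfrac14(p-2)(p-3)\bar a^2+(p-2)\sum q_i(\bar a+a_i)^2+\tfrac12\sum q_iq_jA_{ij}^2 .
\end{aligned}$$

Now

$$\sum q_i(\bar a+a_i)^2=\bar a^2+\sum q_ia_i^2,\qquad\sum q_iq_jA_{ij}^2=\bar a^2+2\sum q_ia_i^2+C,$$

and addition gives (2.3). ⌟

**Theorem 2.4.** *Fix positive weights. For every finite $\alpha>0$, $K_\alpha$ is a strictly increasing function of the matrix $(D^2_{ij})$, ordered entrywise. If $\alpha\le1$, it is also strictly concave.*

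The monotonicity is due to Aishwarya and Li [1], in the language of Rényi entropies, and the concavity at $\alpha=1$ is in [9].

*Proof.* A line segment in $d$, with $w$ fixed, is a straight path with $b=0$. On it, Lemma 2.1 gives $\dot J/J=\frac12p(p-1)\mathsf M\bar a$. For $p\ne1$ it follows from (2.1) and (2.3) that

$$\dot K_\alpha=\tfrac14\,\mathsf M\sum q_iq_j\dot d_{ij},$$

$$\ddot K_\alpha=-p\,\mathsf M\Big[\frac{p(p-1)}4(\bar a-\mathsf M\bar a)^2+(p-1)\sum q_ia_i^2+\frac C2\Big].$$

Along a fixed segment in $(D^2_{ij})$, the right-hand sides are jointly continuous in $p$ and $t$. Both formulae therefore hold at $p=1$ also. The first gives the monotonicity. For $p\ge1$ the second is negative, by (2.2). ⌟

In particular $S_\alpha(n,r)$ increases strictly with $r$ when $\alpha$ is finite.

*Proof of Theorem 1.3(b).* With equal weights, $K_\alpha$ is unchanged by permuting the populations. The average of $(D^2_{ij})$ over all permutations is the matrix of a regular simplex of radius $\sigma$. Hence

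$$K_\alpha\le S_\alpha(n,\sigma)\le S_\alpha(n,r).$$

Strict concavity and strict monotonicity give the condition for equality. ⌟

*Proof of Theorem 1.3(c).* Centre the simplex at the origin and take $\nu=\mathcal N(0,I)$ in the definition of information radius. This shows that $S_\alpha(n,r)\le\alpha r^2/2$ for all $n$.

We compare it with a configuration in which, as in Steiner's example [13], most means are at the origin. Let $N=\lfloor nr^2/(4\log2n)\rfloor$, which lies between 1 and $n$ for large $n$. Take $N$ mutually orthogonal means of squared length $4\log2n$, and put the others at the origin. Then $\sigma^2\le r^2$.

An observation from one of the first $N$ populations is nearer to a specified other one of these $N$ means than to its own with probability at most $1/2n$. Hence $\int\max\varphi_i\ge N/2$, and (1.1) gives

$$K_\alpha\ge\frac\alpha{\alpha-1}\log\big(n^{-1/\alpha}N/2\big).$$

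This tends to infinity with $n$. ⌟

It follows that the concavity in Theorem 2.4 fails, for large $n$, at every finite order greater than 1.

## 3. Orders up to $\frac12$

When the weights are unequal, averaging the distances over permutations is of no use. We shall average the weights and the products $w_iw_jd_{ij}$ instead, one transposition at a time. The last term in (2.3) is then negative, and the integrand need not have constant sign. The next lemma recovers the sign by integration by parts.

**Lemma 3.1.** *Let $p\ge2$. Along a straight path on which only $w_1$ and $w_2$ among the weights vary, $\ddot J\ge0$. The inequality is strict unless both $\dot d=0$ and $\dot w_1d_{12}=0$.*

*Proof.* Fix $t$, and put $\tau=\dot w_1=-\dot w_2$ and $\delta=|x_1-x_2|$. If $\tau\delta=0$, the last term in (2.3) vanishes. The first three terms form a nonnegative quadratic form, since $(p-2)^2\le p(p-1)$, and the result follows from (2.2).

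Suppose then that $\tau\delta\ne0$. Choose coordinates so that $x_1=-x_2=\frac12\delta e$, where $e$ is a unit vector, and let $\partial$ denote differentiation in $y$ along $e$. Put

$$z=y\cdot e,\qquad\xi_i=x_i\cdot e,\qquad\bar\xi=\sum q_i\xi_i,\qquad\theta=(p-2)/p,$$

$$\Omega=\frac{\tau\delta}f\,e^{-|y|^2/2-\delta^2/8},\qquad k=\frac2\delta\sinh\frac{\delta z}2-z .$$

Then $g=\Omega(z+k)$, and the last term in (2.3) is $-\Omega^2/p$. The function $k$ is odd and strictly increasing in $z$. Moreover

$$0\le\theta^2\le\theta\le(p-1)/p.\tag{3.1}$$

From $\partial\log f=\bar\xi-z$ and $\partial q_i=q_i(\xi_i-\bar\xi)$ we find

$$\partial\Omega=-\bar\xi\,\Omega,\qquad\partial\bar\xi=\sum q_i(\xi_i-\bar\xi)^2,\qquad\partial\bar a=2\sum q_ia_i(\xi_i-\bar\xi).$$

Integration by parts gives $\mathsf M[\partial\Psi]=p\,\mathsf M[(z-\bar\xi)\Psi]$ whenever $\Psi$ and $\partial\Psi$ grow at most exponentially. This covers all the functions used below, since $\Omega$, $\bar\xi$ and $\bar a$ are bounded. The choices $\Psi=\Omega^2h$ and $\Psi=\Omega\bar a$ give

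$$\mathsf M\big[\Omega^2(z-\theta\bar\xi)h\big]=p^{-1}\mathsf M\big[\Omega^2\partial h\big],\tag{3.2}$$

$$\mathsf M[p\,\Omega\bar az]=\mathsf M\Big[(p-1)\Omega\bar a\bar\xi+2\Omega\sum q_ia_i(\xi_i-\bar\xi)\Big].\tag{3.3}$$

Use (3.2) first with $h=z$ and then with $h=\bar\xi$. This yields

$$\begin{aligned}
\mathsf M[g^2-\Omega^2/p]&=\mathsf M\big[\Omega^2(\theta\bar\xi z+2zk+k^2)\big]\\
&=\mathsf M\Big[\Omega^2\Big(\theta^2\bar\xi^2+\frac\theta p\sum q_i(\xi_i-\bar\xi)^2+2zk+k^2\Big)\Big].
\end{aligned}$$

Next write $(p-2)g\bar a=\theta p\,\Omega\bar az+\theta p\,\Omega\bar ak$, and apply (3.3) to the first part. The right-hand side of (2.3) becomes $\mathsf M[P+Q+C/2]$, where

$$P=\sum_iq_i\Big\{(p-1)a_i^2+2\theta\,\Omega a_i(\xi_i-\bar\xi)+\frac\theta p\,\Omega^2(\xi_i-\bar\xi)^2\Big\},$$

$$Q=\frac{p(p-1)}4\bar a^2+\theta\,\Omega\bar a\big\{(p-1)\bar\xi+pk\big\}+\Omega^2(\theta^2\bar\xi^2+2zk+k^2).$$

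Each quadratic form in $P$ is nonnegative, because $\theta^2\le(p-1)\theta/p$ by (3.1). Completing the square in $\bar a$ gives

$$Q\ge\Omega^2\Big\{\frac{\theta^2}p\bar\xi^2+\Big(1-\frac{p\,\theta^2}{p-1}\Big)k^2+2(1-\theta)zk+2\theta(z-\theta\bar\xi)k\Big\}.$$

The first two terms are nonnegative by (3.1), and the third is positive for $z\ne0$. The fourth has nonnegative mean, by (3.2) with $h=k$. Hence $\mathsf MQ>0$, and $\ddot J>0$. ⌟

It remains to show that the straight path we need stays within the cone of Euclidean distance matrices.

**Lemma 3.2.** *Any configuration with positive weights is joined to the configuration obtained by interchanging the labels 1 and 2 by a straight path, $0\le t\le1$.*

*Proof.* Let $w(t)$ be the linear interpolation of the weights. Put $\lambda=w_1(t)/(w_1+w_2)$, with initial value $\lambda_0$. Take the origin at the weighted centroid of $x_1$ and $x_2$, so that

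$$x_1=\zeta/\lambda_0,\qquad x_2=-\zeta/(1-\lambda_0)$$

for some vector $\zeta$. Put $\gamma=|\zeta|^2/\{\lambda_0(1-\lambda_0)\}$.

Since $\lambda$ lies between $\lambda_0$ and $1-\lambda_0$, we have $\gamma\lambda(1-\lambda)\ge|\zeta|^2$. We may therefore add to $(1-2t)\zeta$ a component along a new coordinate axis, so as to obtain a vector $\zeta(t)$ with $|\zeta(t)|^2=\gamma\lambda(1-\lambda)$. Set

$$x_1(t)=\zeta(t)/\lambda,\qquad x_2(t)=-\zeta(t)/(1-\lambda),$$

and leave the other points fixed. Then $\lambda(1-\lambda)d_{12}=\gamma$, and for $j>2$

$$\begin{aligned}
\lambda\,d_{1j}&=\lambda|x_j|^2-2(1-2t)\,\zeta\cdot x_j+\gamma(1-\lambda),\\
(1-\lambda)\,d_{2j}&=(1-\lambda)|x_j|^2+2(1-2t)\,\zeta\cdot x_j+\gamma\lambda .
\end{aligned}$$

These are affine in $t$, so $d(t)$ is smooth and the path is straight. Finally $\zeta(0)=\zeta$ and $\zeta(1)=-\zeta$, which gives the required end points. ⌟

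*Proof of Theorem 1.3(a).* Here $p\ge2$, so by (2.1) we must minimise $J$. We may assume that all weights are positive. Indeed, a population of weight zero can be moved to coincide with one of positive weight and given a share of that weight. This changes neither $K_\alpha$ nor $\sigma$, and the result is not a regular simplex of positive radius.

Represent a configuration by the vector with coordinates $w_i$ and $w_iw_jd_{ij}$. Permutations of the labels act orthogonally on these vectors. The midpoint of the path in Lemma 3.2 is the orthogonal projection of the vector onto the subspace fixed by the transposition $(1\,2)$. By Lemma 3.1, $J$ is convex along this path, and its values at the two ends are equal. The projection therefore does not increase $J$. It also preserves $\sigma$ and does not decrease the least weight. The same holds for every transposition.

Let $T$ be the product, in some order, of the projections belonging to all the transpositions. It fixes the subspace of permutation-invariant vectors. It preserves the orthogonal complement of that subspace, and strictly shortens each nonzero vector there. As the dimension is finite, the powers of $T$ converge to the projection onto the invariant subspace. Our configuration thus converges, under these powers, to the equally weighted regular simplex of radius $\sigma$. By continuity,

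$$K_\alpha(\beta,w)\le S_\alpha(n,\sigma)\le S_\alpha(n,r).$$

If equality holds throughout, then $\sigma=r$, and no projection can decrease $J$. So $J$ is constant along the path belonging to each transposition. By Lemma 3.1, $d$ is constant along each such path. It is therefore permutation-invariant, and all the $d_{ij}$ with $i\ne j$ are equal and positive. Lemma 3.1 then shows that the weights are also constant along each path, and so they are equal. ⌟

The hypothesis of Theorem 1.2 implies $\sigma^2\le r^2$. That theorem is therefore proved for $\alpha\le\frac12$.

## 4. Orders above $\frac12$

By Theorem 1.3(c), an argument covering large orders must use the bound on each individual mean. We follow the plan of Mulgund [6], which is to adjoin a common coordinate, centre by exponential tilting, and apply a correlation inequality. Here the plan is applied to the Laplace transform of a weighted sum of likelihood ratios, and a concavity argument removes the weights.

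Let $\mathscr V$ be the class of convex $C^2$ functions on a Euclidean space which have bounded Hessian. The letter $Z$ denotes a standard normal vector of the appropriate dimension.

**Definition 4.1.** For $V\in\mathscr V$ on $\mathbb R^m$ and $s>0$, let

$$U_V(s,x)=\sup_{\eta\in\mathbb R^m}\Big\{-\log\mathrm E\exp\big(-V(x+\sqrt s\,Z)+\sqrt s\,\eta\cdot Z\big)\Big\}.$$

If we put

$$\Lambda(s,\eta)=\log\int e^{\eta\cdot y-V(y)-|y|^2/2s}\,dy-\frac m2\log2\pi s,$$

then a change of variable gives $U_V=\Lambda^*-|x|^2/2s$, where $\Lambda^*$ is the Legendre transform of $\Lambda$ in $\eta$. In particular

$$-\log\mathrm E\,e^{-V(Z)}=\min_x\big\{U_V(1,x)+\tfrac12|x|^2\big\}.\tag{4.1}$$

The next lemma is a form of the centred Gaussian correlation inequality of Nakamura and Tsuji [8], which extends Royen's theorem [11]. A short direct proof is included. It uses the differential equation for $U_V$ known in physics as Wetterich's equation [15].

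**Lemma 4.2.** *If $V_1,V_2\in\mathscr V$, then $U_{V_1+V_2}(1,x)\le U_{V_1}(1,x)+U_{V_2}(1,x)$ for all $x$.*

*Proof.* We need three properties of $U=U_V$.

First, $U$ is convex in $x$, since each function in the supremum is convex by Prékopa's theorem [10].

Secondly,

$$V(x)\le U(s,x)\le V(x)+cs\tag{4.2}$$

for a constant $c$ depending on $V$. For the lower bound take $\eta=\nabla V(x)$. For the upper bound, Jensen's inequality gives $U\le\mathrm EV(x+\sqrt sZ)$, and the Hessian of $V$ is bounded.

Thirdly, $U$ satisfies a parabolic equation. Up to a term independent of $\eta$, $\Lambda$ is the everywhere finite cumulant function of a measure with positive density on $\mathbb R^m$. Hence $\nabla_\eta\Lambda$ is a diffeomorphism of $\mathbb R^m$, and $U$ is smooth. Let $\Gamma$ be the covariance matrix of the tilted measure whose mean is $x$. Then

$$\nabla^2U=\Gamma^{-1}-I/s,\qquad\partial_s\Lambda^*=-\partial_s\Lambda=\frac m{2s}-\frac{|x|^2+\operatorname{tr}\Gamma}{2s^2}.$$

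It follows that

$$\partial_sU=F_s(\nabla^2U),\qquad F_s(H)=\tfrac12\operatorname{tr}\big[H(I+sH)^{-1}\big]=\frac{m-\operatorname{tr}(I+sH)^{-1}}{2s}.$$

On positive semidefinite matrices $F_s$ is increasing. It is also subadditive, because

$$(I+sH_1+sH_2)^{-1}\preceq(I+sH_j)^{-1}\qquad(j=1,2).$$

Now put $W=U_{V_1+V_2}-U_{V_1}-U_{V_2}$. Suppose that, for some $\varepsilon>0$, the function

$$W-\varepsilon|x|^2-(m+1)\varepsilon s$$

is positive somewhere on $(0,1]\times\mathbb R^m$. By (4.2), $W$ is at most a constant multiple of $s$, so this function attains its maximum. At the maximum, $\partial_sW\ge(m+1)\varepsilon$ and

$$\nabla^2U_{V_1+V_2}\preceq\nabla^2U_{V_1}+\nabla^2U_{V_2}+2\varepsilon I .$$

The properties of $F_s$ then give $\partial_sW\le F_s(2\varepsilon I)\le m\varepsilon$, a contradiction. Letting $\varepsilon\to0$ shows that $W\le0$. ⌟

**Lemma 4.3.** *Let $v_1,\dots,v_n$ and $e$ be unit vectors with $v_i\cdot e=n^{-1/2}$ for all $i$. For $\kappa>0$ and any weights, put*

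$$L=\sum w_i\exp(\kappa\,v_i\cdot Z),\qquad L_0=\frac1n\sum\exp(\kappa Z_i),$$

*where $Z_1,\dots,Z_n$ are independent standard normal variables. Then*

$$\mathrm E\exp(-tL)\ge\mathrm E\exp(-tL_0)\qquad\text{for all }t>0.$$

*Equality holds for all $t$ only if the weights are equal and the $v_i$ are orthonormal.*

*Proof.* Let $\psi\in\mathscr V$ be a function of one variable, and for $a\ge0$ put $R(a,c)=U_{a\psi}(1,c)$. By Hölder's inequality, the expression inside the supremum defining $R$ is jointly concave in $(a,\eta)$. Hence $R$ is concave in $a$.

For the function $V_i(y)=tw_i\,\psi(v_i\cdot y)$, the supremum in Definition 4.1 may be restricted to multiples of $v_i$. Thus $U_{V_i}(1,x)=R(tw_i,v_i\cdot x)$. Take $x=c\sqrt n\,e$ in (4.1), and apply Lemma 4.2 repeatedly. For every real $c$ we obtain

$$-\log\mathrm E\exp\Big(-\sum V_i(Z)\Big)\le\sum R(tw_i,c)+\tfrac12nc^2\le n\big\{R(t/n,c)+\tfrac12c^2\big\}.$$

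Minimising over $c$, and using (4.1) in one dimension, gives

$$\mathrm E\exp\Big(-t\sum w_i\psi(v_i\cdot Z)\Big)\ge\big\{\mathrm E\exp(-t\psi(Z_1)/n)\big\}^n .$$

Let $\psi(z)=\exp(\kappa z)$ for $z\le N$, and continue it beyond $N$ by its Taylor polynomial of degree two. As $N\to\infty$, bounded convergence gives the stated inequality.

If equality holds for all $t$, then $L$ and $L_0$ have the same distribution, and hence the same second moment. Applying $\exp z\ge1+z$ to the terms with $i\ne j$, we have

$$\begin{aligned}
\exp(-\kappa^2)\,\mathrm EL^2&=\sum_{i,j}w_iw_j\exp(\kappa^2v_i\cdot v_j)\\
&\ge1+\kappa^2\Big|\sum w_iv_i\Big|^2+\big(\exp\kappa^2-1-\kappa^2\big)\sum w_i^2\\
&\ge1+\big(\exp\kappa^2-1\big)/n=\exp(-\kappa^2)\,\mathrm EL_0^2 .
\end{aligned}$$

Here we used $|\sum w_iv_i|^2\ge(\sum w_iv_i\cdot e)^2=1/n$. Equality in the second inequality forces $w_i=1/n$. Equality in the first then forces $v_i\cdot v_j=0$ for $i\ne j$. ⌟

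*Proof of Theorem 1.2 for $\alpha>\frac12$.* Take $\beta_0=0$, and put $\ell^2=nr^2/(n-1)$. With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, define

$$\ell v_i=\Big(\beta_i,\ \sqrt{r^2-|\beta_i|^2}\;e_i,\ \frac r{\sqrt{n-1}}\Big)\in\mathbb R^m\times\mathbb R^n\times\mathbb R .$$

The $v_i$ are unit vectors whose last coordinate is $n^{-1/2}$. Discarding coordinates cannot increase an information gain, so

$$K_\alpha(\beta,w)\le K_\alpha(\ell v,w).$$

For a regular simplex of radius $r$ centred at the origin, the construction preserves distances and the $v_i$ are orthonormal.

Let $\alpha$ be finite, so that $0<p<2$, and define $L$ and $L_0$ as in Lemma 4.3 with $\kappa=\alpha\ell$. The formulae of § 1 give

$$K_\alpha(\ell v,w)=\frac{\log\mathrm EL^p-\ell^2/2}{1-p}\quad(p\ne1),\qquad K_1(\ell v,w)=\ell^2-e^{-\ell^2/2}\,\mathrm E[L\log L].$$

Thus $K_\alpha(\ell v,w)$ is a strictly decreasing function of $\mathrm E\chi(L)$, where

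$$\chi(z)=\frac{z^p}{p-1}\quad(p\ne1),\qquad\chi(z)=z\log z\quad(p=1).$$

Replacing $L$ by $L_0$ gives $S_\alpha(n,r)$.

There is a constant $c_p>0$ such that

$$\chi(z)=c_p\int_0^\infty\big\{e^{-tz}-1+z\,h_p(t)\big\}\,t^{-1-p}\,dt,$$

where $h_p(t)$ is $0$, $1-e^{-t}$ or $t$ according as $p<1$, $p=1$ or $1<p<2$. For each $z$ the integrand has constant sign, so Fubini's theorem applies. Since $\mathrm EL=\mathrm EL_0$,

$$\mathrm E\chi(L)-\mathrm E\chi(L_0)=c_p\int_0^\infty\big(\mathrm Ee^{-tL}-\mathrm Ee^{-tL_0}\big)\,t^{-1-p}\,dt\ge0$$

by Lemma 4.3. This proves (1.2).

If equality holds in (1.2), the last integrand, being continuous and nonnegative, vanishes identically. The weights are then equal and the $v_i$ are orthonormal. Hence $\beta_i\cdot\beta_j=-r^2/(n-1)$ for $i\ne j$, and

$$0\le\Big|\sum\beta_i\Big|^2=\sum|\beta_i|^2-nr^2 .$$

So $|\beta_i|=r$ for all $i$, and the means form a regular simplex of radius $r$.

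The inequality for $\alpha=\infty$ follows by passage to the limit. ⌟

## 5. Signal Sets

Regard $\beta_1,\dots,\beta_n$ as the input alphabet of a memoryless channel with additive standard normal noise. Its capacity is $\max_wK_1(\beta,w)$. By (1.1), Gallager's function [4] is

$$E_0(\rho,w)=\rho\,K_{1/(1+\rho)}(\beta,w)\qquad(\rho>-1).$$

At rate $R$, the random-coding exponent is the supremum of $E_0(\rho,w)-\rho R$ over $w$ and $0\le\rho\le1$. The sphere-packing exponent is the supremum over $w$ and all $\rho\ge0$. Arimoto's exponent [3], which bounds the probability of correct decoding above capacity, is $\sup_{-1<\rho\le0}\min_w\{E_0(\rho,w)-\rho R\}$. Each of these involves a range of orders and an optimisation over the weights, and Theorem 1.2 covers them all.

**Corollary 5.1.** *Among all alphabets of $n$ signals with $|\beta_i|\le r$, in any dimension, the regular simplex of radius $r$ is the only one of greatest capacity. At every rate it has the greatest random-coding exponent, the greatest sphere-packing exponent, and the least Arimoto exponent.* ⌟

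The configuration whose members are most easily told apart is also the one whose mixture is closest to pure noise.

**Corollary 5.2.** *Let $0<p<\infty$, and suppose that $|\beta_i|=r$ for all $i$. Then $I_p\big(\sum w_i\mu_i\,\big|\,\mathcal N(0,I)\big)$ is least, over all dimensions, means and weights, exactly when the weights are equal and the means form a regular simplex of radius $r$.*

*Proof.* Put $L=\sum w_i\exp(\beta_i\cdot Z)$. For $p\ne1$ the information gain is $(\log\mathrm EL^p-pr^2/2)/(p-1)$, while

$$K_{1/p}(p\beta,w)=\frac{\log\mathrm EL^p-p^2r^2/2}{1-p}.$$

The sum of these two quantities is $pr^2/2$, and this remains true at $p=1$ by continuity. Now apply Theorem 1.2 to the means $p\beta_i$. ⌟

One case has not been settled. For $\frac12<\alpha\le1$, Theorem 1.2 allows arbitrary weights but bounds each mean, whereas Theorem 1.3(b) bounds only the spread but requires equal weights. Whether (1.2) holds in this range with arbitrary weights and only the spread bounded is left open; the proof of Lemma 3.1 uses $p\ge2$ essentially.
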